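\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}

\title{Competing with every invariant test of independence\\ for mixed-type variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is natural to ask that a test of independence between a real-valued variable and a nominal variable be invariant under relabeling of the categories and monotone transformations of the real variable. Many such tests exist, and their ranking by power changes with the alternative. We determine, up to logarithmic factors, how well a single test can compete with all of them. Suppose that some invariant test, possibly designed for the true distribution, detects the dependence from $n$ observations. We construct one invariant test that then detects it from $n^{7/4}\min(k,n^{1/3})^{1/4}$ observations, up to logarithmic factors, where $k$ is the number of categories. The test knows neither $n$ nor $k$, and no assumption is made on the joint distribution. A matching lower bound, in which the real variable has atoms, shows that the optimal exponent is $7/4$ for fixed $k$ and $11/6$ for unrestricted $k$. For the runs-based Wald test of Kim, Moon and Jung, the exponent for unrestricted $k$ is at least $4$. If the real variable is required to be continuous, the optimal exponent for unrestricted $k$ lies between $17/12$ and $11/6$; its exact value is left open.
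\end{abstract}

\section{Introduction}

Many studies ask whether a numerical measurement $X$ is related to a nominal response $Y$. The names of the categories carry no information, and the scale of $X$ is often a convention. This suggests using procedures that are unchanged when the categories are renamed or $X$ is transformed monotonically. We call such procedures \emph{invariant}. Examples are the Kruskal--Wallis test, runs tests, and the rank versions of distance and kernel tests.

Building on the rank correlation of \citet{Chatterjee2021}, \citet{KMJ2026} proposed an invariant coefficient $\xi_n'$ that counts equal labels at adjacent ranks of $X$, and derived from it a consistent Wald test. A related nearest-neighbor coefficient is due to \citet{HS2025}. The simulations of \citet{KMJ2026} produce no overall winner. Distance and kernel tests do better when the dependence varies slowly, and $\xi_n'$ does better when it oscillates. Weighting the categories by prevalence helps or hurts according to which category carries the signal. The theory for Chatterjee-type tests gives detection thresholds for specified families of alternatives, together with modifications that improve them \citep{SDH2022,LinHan2023,ADN2024,AD2026}. It does not say how much is lost by committing to one test before the alternative is known.

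We study this loss directly. For a joint law $P$, let $n_*(P)$ be the sample size needed by the best invariant test for that particular $P$. How many observations does one fixed test need, as a function of $n_*(P)$, to succeed for every $P$?

This form of comparison was introduced by \citet{Acharya2011,Acharya2012} for two samples from a nominal alphabet, which corresponds to a binary $X$. The second paper is the closest earlier work. It gives a test that needs $n_*^{3/2}$ observations, up to logarithms, and a lower bound with exponent $7/6$. A real-valued $X$ raises new difficulties. There is no finite table to work with, the dependence may sit at any scale of $X$, and a tailored test can use both the order of the observations and their ties.

Our main result is that the answer, up to logarithmic factors, is
\begin{equation}\label{eq:R}
R(n_*,k),\qquad\text{where}\quad R(n,k):=n^{7/4}\min(k,n^{1/3})^{1/4}
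\end{equation}
and $k$ is the number of categories. The upper bound holds for every joint law, with $X$ continuous, discrete or mixed. The lower bound applies to all tests, invariant or not, and uses a discrete $X$. The cost therefore grows like $k^{1/4}$ until $k$ reaches $n_*^{1/3}$, and then stays at $n_*^{11/6}$ however many categories there are. Both $7/4$ and $11/6$ exceed the exponent $3/2$ available for binary $X$, so the mixed-type problem is strictly harder. For continuous $X$ we prove a smaller lower bound, which does not match the upper bound.

Section~\ref{sec:benchmark} defines the benchmark and compares the Wald test with it. Section~\ref{sec:test} constructs the new test and states the upper and lower bounds. Section~\ref{sec:discussion} discusses what remains open. All proofs are in the Appendix.

\section{A benchmark for real-valued--categorical independence}\label{sec:benchmark}

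\subsection{Definition}

Let $(X,Y)$ have law $P$ on $\mathbb R\times\mathbb N$, where $\mathbb N=\{1,2,\dots\}$. Write $\pi$ for the law of $X$, and put
\[
p_j:=P(Y=j),\qquad P_0:=\pi\otimes p,\qquad k:=\#\{j:p_j>0\}\le\infty .
\]
Observations are i.i.d.\ from $P$. A test on $n$ observations is a measurable map $\psi:(\mathbb R\times\mathbb N)^n\to[0,1]$, giving the probability of rejection. It has \emph{level} $\alpha$ if $E\psi\le\alpha$ under every law with $X\perp Y$. It is \emph{invariant} if its value is unchanged when a strictly monotone function is applied to all the $X_i$ or a permutation of $\mathbb N$ is applied to all the $Y_i$. The benchmark is
\[
n_*(P):=\min\bigl\{n:\text{ some invariant test $\psi$ of level $\tfrac1{10}$ on $n$ observations has } E_P\psi\ge\tfrac9{10}\bigr\},
\]
with $\min\emptyset=\infty$. The test $\psi$ may depend on $P$ in any way. In particular, $n_*(P)$ accounts for the best choice of class weights, bandwidths and numbers of neighbors in any invariant coefficient.

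\subsection{Connection to the runs statistic}

Given $N$ observations, let $Y_{(1)},\dots,Y_{(N)}$ be the labels sorted by $X$, and let $\hat p_j$ be the sample proportions. Put
\[
A_N=\frac1{N-1}\sum_{i<N}\mathbf 1\{Y_{(i)}=Y_{(i+1)}\},\qquad B_N=\sum_j\hat p_j^2,\qquad
\hat\sigma^2=B_N(1+B_N)-2\sum_j\hat p_j^3 .
\]
The coefficient of \citet{KMJ2026} is $\xi_N'=(A_N-B_N)/(1-B_N)$. Their Wald test rejects when $\sqrt N(1-B_N)\{\xi_N'+1/(N-1)\}/\hat\sigma$ exceeds the normal quantile $z_{1-\alpha}$. With many categories it can fall far behind the benchmark.

\begin{proposition}[Cost of the Wald test]\label{prop:wald}
There are laws $P_K$, with $X$ uniform and $2K+1$ categories, such that $n_*(P_K)=O(\sqrt K)$, while the power of the Wald test tends to $\alpha$ whenever $K,N\to\infty$ with $N=o(K^2)$.
\end{proposition}

The proof is in Appendix~\ref{app:wald}. Thus the Wald test can need order $n_*^4$ observations.

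\section{A test that competes with the benchmark}\label{sec:test}

\subsection{Construction}\label{subsec:construction}

Let $N$ be the sample size, and put $\ell=\log N$ and $\nu=N/\ell^5$. Observations are read in order, and none is read twice. A \emph{batch of size $z$} is a $\Poi(z)$ number of unread observations. The test consists of rounds. Each round has a parameter $n$, a power of two with $\nu^{1/2}\le n\le\nu^{4/7}$, and three steps.

\medskip\noindent\textbf{Step 1: equalizing the labels.}
Let $N_j$ be the count of label $j$ in a batch of size $\nu$. Call $j$ \emph{common} if $N_j\ge\ell^2$, and let $\cR$ be the set of all other labels, called \emph{rare}. For common $j$, let $r_j$ be the largest integer power of two not exceeding $nN_j/\nu$, and put
\[
v_j=\max(1,\ell^2/r_j),\qquad d_j=\bigl\lceil\sqrt{v_jr_j}/\ell\bigr\rceil .
\]
Read successive batches of size $2v_jn$, shared by labels with equal $r_j$. Let $T_j$ be the first count of label $j$ that is divisible by $d_j$. Group the common labels by $(r_j,T_j)$, and split each group at random into \emph{classes} whose sizes are distinct powers of two. Define
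\[
q_j=\frac{T_j}{8nv_j}\ \ (j\notin\cR),\qquad q_j=\frac{p_j}8\ \ (j\in\cR),\qquad Q(dx,j)=q_j\,P(dx\mid Y=j).
\]
For a set $a$ of labels write $q_a=\sum_{j\in a}q_j$. Note that $q_j$ is constant on each class.

A Poisson sample with intensity $\nu Q$ can be generated without knowing $P$. Keep the rare labels in a batch of size $\nu/8$. Then draw independent $\Poi(\nu q_j)$ quotas for the common labels, read until all quotas are met, and keep the first occurrences of each label up to its quota. Replacing each $X$ in such a sample by the $X$ of an unread observation gives intensity $\nu\,\pi\otimes q$.

\medskip\noindent\textbf{Step 2: cutting the line.}
The \emph{levels} are $M=n,2n,4n,\dots$. For the levels $M\le\nu$, use successive batches to form nested Poisson samples of $X$ values with intensities $M\pi$. The distinct values at level $M$, as singletons, and the open intervals that remain, called \emph{gaps}, are the cells of a partition $\cC_M$ of $\mathbb R$. Read one more batch of size $\nu$. For the thresholds $\rho=2^t\ell^2/\nu$, $t=0,1,\dots$, up to the first that is at least $1$, let $\cC_{M,\rho}$ consist of the cells of $\cC_M$ containing at most $2\nu\rho$ points of this batch.

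\medskip\noindent\textbf{Step 3: counting coincidences.}
A \emph{family} $\cA$ is any nonempty collection of disjoint label sets in the following list:
\begin{itemize}
\item[(F1)] a single common label;
\item[(F2)] for an integer $t$, the common labels with $2^{-t-1}<q_j\le2^{-t}$, each as a separate member;
\item[(F3)] the rare labels, each as a separate member;
\item[(F4)] for an integer $t$, the classes $b$ with $2^{-t-1}<q_b\le2^{-t}$;
\item[(F5)] the single set $\cR$.
\end{itemize}
Generate independent Poisson samples with intensities $\nu Q$ and $\nu\,\pi\otimes q$. Let $U_{ca}$ and $V_{ca}$ be their counts in $c\times a$. For each triple $(M,\rho,\cA)$, sum over $c\in\cC_{M,\rho}$ and $a\in\cA$ to obtain
\begin{equation}\label{eq:S}
S=\sum\{(U_{ca}-V_{ca})^2-U_{ca}-V_{ca}\},\qquad S_+=\sum(U_{ca}+V_{ca})(U_{ca}+V_{ca}-1).
\end{equation}
Do this with $\lceil\ell^2\rceil$ independent pairs of samples, shared by all triples. The round rejects if, for some triple, $S>3\sqrt{S_+}$ in more than half of the repetitions.

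\medskip
The test $\phi_N$ runs $\lceil5\ell\rceil$ rounds for each admissible $n$ and rejects if any round does. It accepts if the data run out, or if $N$ is below an absolute constant. It is invariant because it uses only equalities among labels and the positions of $X$ values relative to one another, with no preferred direction.

Like $A_N-B_N$, the statistic $S$ compares coincidences of labels at nearby values of $X$ with those expected under independence. It is the $\ell_2$ statistic of \citet{CDVV2014}. Grouping cells by approximate mass, and cutting the line at sample points, are standard devices in distribution testing \citep{Batu2001,DKN2015,DK2016}.

\subsection{Level and power}

\begin{theorem}[Upper bound]\label{thm:upper}
The invariant test $\phi_N$ has level $1/N$. There is an absolute constant $C$ such that, for every $N\ge3$ and every law $P$ on $\mathbb R\times\mathbb N$,
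\[
N\ge C\,R\bigl(n_*(P),k\bigr)\,(\log N)^C\quad\Longrightarrow\quad E_P\phi_N\ge1-1/N .
\]
\end{theorem}

The proof is in Appendices~\ref{app:steps}--\ref{app:upper}. It uses only that some invariant $\psi$ satisfies $E_P\psi-E_{P_0}\psi\ge4/5$. The competitor therefore need not be valid under any null law other than $P_0$.

The argument shows that if no triple in Step 3 has a large signal, then no invariant test can succeed. There are three main ideas. First, the competitor's sample can be simulated from $Q$, whose common labels fall into at most about $n^{1/3}$ classes of exactly equiprobable labels. The divisibility rule in Step 1 keeps the number of classes small without disturbing the simulation. It resembles the smoothing of lattice distributions by Gaussian noise \citep{MR2007}. Second, $X$ is revealed only as finely as is needed to order the sample, which turns the problem into one with a fixed design. Third, in a fixed design, the signals of labels in one class can be averaged at a cost of fourth order in their sizes. Related fourth-order bounds for permutation mixtures appear in \citet{HNW2024}. Only the signals of whole classes then remain, and families (F4) and (F5) control them.

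\subsection{Optimality}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$ and $2\le k\le\infty$. Let $\phi$ be any test of level $1/10$ on $N$ observations, not necessarily invariant.
\begin{itemize}
\item[(a)] If $N\le R(n,k)/(\log n)^2$, then some law $P$ with at most $k$ categories and finitely supported $X$ has $n_*(P)\le n$ and $E_P\phi\le1/4$.
\item[(b)] If $N\le n^{5/4}\min(k,n^{1/3})^{1/2}/(\log n)^2$, then the same conclusion holds with $X$ uniform on $(0,1)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The construction in (a) explains the form of \eqref{eq:R}. From $n$ observations, an invariant test can recognize about $n$ positions on the line by counting frequently tied values. It can also recognize about $G=\min(k,n^{1/3})$ categories by their frequencies; the scale $n^{1/3}$ is also behind the lower bound of \citet{Acharya2012}. A tailored test thus sees an $n\times G$ table and can detect a squared Hellinger distance of order $1/n$. A test that does not know the alternative pays an extra factor $n^{3/4}G^{1/4}$, because light informative rows can hide among heavier uninformative ones. This masking effect and its rate are known for tables whose rows and columns are given \citep{DK2016,SST2025}. Theorem~\ref{thm:upper} shows that no other feature of an arbitrary mixed-type law makes the cost larger.

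Define the \emph{optimal exponent} of a set of laws as the infimum of those $a$ for which some sequence of tests of level $1/10$, and some constant $C_a$, give power at least $9/10$ at every law $P$ in the set whenever $N\ge C_an_*(P)^a$. The two theorems give the following.

\begin{corollary}[Optimal exponents]
The optimal exponent is $11/6$ for the set of all laws. It is $7/4$ for the laws with at most $k$ categories, for each fixed finite $k\ge2$. It lies in $[17/12,\,11/6]$ for the laws with continuous $X$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

The lack of a uniformly best method in the experiments of \citet{KMJ2026} cannot be repaired by a better coefficient. Every test loses a polynomial factor in sample size to some invariant competitor. The loss is nevertheless bounded, without smoothness assumptions and uniformly in the number of categories. Counting label coincidences attains the best worst-case bound, provided the counts are made at all scales of $X$ and for suitable groups of labels.

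Two limitations should be noted. The test was designed to attain the exponent. Its logarithmic factors are large, and we make no claim about its performance at practical sample sizes. Also, the laws that make $7/4$ and $11/6$ sharp have ties in $X$. For continuous $X$, Theorem~\ref{thm:upper} still applies, but we have not determined the optimal exponent.

\appendix
\section{Proofs}

The \emph{advantage} of a test between two laws is the difference of its rejection probabilities under them.

\subsection{Proof of Proposition~\ref{prop:wald}}\label{app:wald}

Let $X$ be uniform on $(0,1)$. With probability $1/2$, independently of $X$, put $Y=2K+1$. Otherwise let $Y$ be uniform on $\{1,\dots,K\}$ if $X\le1/2$, and on $\{K+1,\dots,2K\}$ if $X>1/2$.

Consider the labels that occur exactly twice in the first half of a sample. For each, take a separate $X$ from the second half and record whether it falls between the two $X$ values of that label, breaking ties at random. Given the labels in the first half, these events are independent. They have probability $1/3$ under independence and $1/6$ under $P_K$. With $\lceil c\sqrt K\rceil$ observations, the number of such labels is asymptotically Poisson with mean proportional to $c^2$. For a large constant $c$, the binomial test shows that $n_*(P_K)=O(\sqrt K)$.

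The labels $1,\dots,2K$ make nonnegative contributions to $A_N$, $B_N$ and $\sum_j\hat p_j^3$ with expectations $O(1/K+1/N)=o(N^{-1/2})$. Hence $\hat\sigma^2\to1/16$ in probability. The variables $\zeta_i=2\cdot\mathbf 1\{Y_{(i)}=2K+1\}-1$ are independent fair signs, and
\[
A_N-B_N=\frac1{4N}\sum_{i<N}\zeta_i\zeta_{i+1}+o_p(N^{-1/2}).
\]
The products $\zeta_i\zeta_{i+1}$ are again independent fair signs. The Wald statistic therefore converges in distribution to $N(0,1)$. \qed

\subsection{Properties of the three steps}\label{app:steps}

In Appendices~\ref{app:steps}--\ref{app:upper}, $N$ exceeds an absolute constant and all asymptotic statements are uniform in $P$. We write $x\lesssim y$ if $x\le c\ell^cy$ for an absolute constant $c$, which does not depend on the constant $C$ of Theorem~\ref{thm:upper}. An event is \emph{negligible} if its probability is at most $e^{-c\ell^2}$ for an absolute $c>0$. Unions of $N^{O(1)}$ negligible events are negligible. We analyze a round as though the data never ran out. Put $\kappa=\min(k,n^{1/3})$, and recall that $n^{7/4}\le\nu\le n^2$.

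\begin{lemma}\label{lem:count}
Let the counts $U$ and $V$ in \eqref{eq:S} be independent Poisson variables with summable mean vectors $x$ and $y$. If $x=y$, then $P(S>3\sqrt{S_+})\le2/9$. There is an absolute constant $C_1$ such that this probability is at least $7/9$ if $\|x-y\|_2^2\ge C_1(1+\|y\|_2)$.
\end{lemma}

\begin{proof}
Give each point the sign $+1$ or $-1$ according to its sample. Then $S$ is the sum of the products of signs over ordered pairs of distinct points in the same set $c\times a$, and $S_+$ is the number of these pairs. If $x=y$, then given $U+V$ the signs are independent and fair. So $S$ has conditional mean $0$ and variance $2S_+$, and Chebyshev's inequality gives the first claim.

In general, with $D=\|x-y\|_2^2$, the Poisson factorial moments give
\[
ES=D,\qquad ES_+=\|x+y\|_2^2,\qquad \operatorname{Var}S=\sum\{4(x-y)^2(x+y)+2(x+y)^2\}.
\]
The hypothesis gives $\|x+y\|_2\le\sqrt D+2\|y\|_2\le tD$ with $t=C_1^{-1/2}+2/C_1$. Hence $\operatorname{Var}S\le(4t+2t^2)D^2$ and $ES_+\le t^2D^2$. For large $C_1$, with probability at least $7/9$ we have both $S>D/2$ and $\sqrt{S_+}<D/6$.
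\end{proof}

\begin{lemma}\label{lem:step1}
Outside a negligible event, the following hold.
\begin{itemize}
\item[(i)] Rare labels have $p_j\le2\ell^2/\nu$. Common labels have $p_j\ge\ell^2/(2\nu)$ and $p_j/8\le q_j\le p_j/2$.
\item[(ii)] There are $\lesssim\kappa$ classes, each with at most $\nu$ labels.
\item[(iii)] The round reads $O(\ell^2\nu)$ observations.
\end{itemize}
Moreover, let $Z_j$, $j\notin\cR$, be conditionally independent with laws $\Bin(T_j,1/(2v_j))$. Given a first batch outside a negligible event, the law of $(Z_j)$ is within total variation $o(1)$ of $\bigotimes_j\Poi(np_j)$.
\end{lemma}

\begin{proof}
Chernoff's bound gives $\nu p_j/2\le N_j\le2\nu p_j$ for all labels with $\nu p_j\ge\ell^2/2$, of which there are at most $\nu$. For any other label,
\[
P(N_j\ge\ell^2)\le\nu p_j\,P(N_j\ge\ell^2-1)\le\nu p_je^{-c\ell^2}.
\]
Summing over $j$ shows that none of these is common, outside a negligible event. This proves the bounds on $p_j$. Fix such a first batch. With $\lambda_j=np_j$, common labels satisfy $r_j/2\le\lambda_j\le4r_j$, and $r_j$ takes $O(\ell)$ values.

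Drop the index $j$. Let $Z\sim\Poi(\lambda)$ and $Z'\sim\Poi((2v-1)\lambda)$ be independent. The pair $(Z_j,T_j)$ has the law of $(Z,Z+Z')$ conditioned on $d\mid Z+Z'$, and these pairs are independent over $j$. If $d=1$, the conditioning is void. If $d\ge2$, then $v=1$ and $d\le2\sqrt r/\ell$. Every $d$th root of unity $\omega\ne1$ then satisfies
\[
|E\omega^{Z'}|\le e^{-\lambda(1-\cos(2\pi/d))}\le e^{-8\lambda/d^2}\le e^{-\ell^2}.
\]
Averaging over the roots of unity gives $|d\cdot P(d\text{ divides }z+Z')-1|\le de^{-\ell^2}$ for every integer $z$. So the conditioning event has probability at least $1/(2d)$, and it changes the law of $Z$ by $O(de^{-\ell^2})$. Summing over $j$ proves the last claim.

Since $2v\lambda\ge\ell^2$, Chernoff's bound also gives $v\lambda\le T\le4v\lambda$ outside a negligible event. This completes (i). For a given $r$ there are at most $2n/r$ labels, and at most $16vr/d\le16\ell\sqrt{vr}$ possible values of $T$. Use the first bound when $r\ge n^{2/3}$ and the second otherwise. This gives $\lesssim n^{1/3}$ groups, each split into $O(\ell)$ classes. There are also at most $k$ classes, so (ii) follows.

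For (iii), a value of $r$ with $d=1$ needs one batch, of size $2vn\le4\nu$. A value with $d\ge2$ needs at most $\lceil d\ell^2\rceil$ batches outside a negligible event, of total size $O(\ell n^{3/2})=O(\nu)$. Step 2 reads $O(\nu)$ observations. By (i) and Chernoff's bound, the quotas for each sample in Step 3 are met within $O(\nu)$ observations.
\end{proof}

Suppose (i) holds. Add a new label $0$ that carries the remaining mass, so that $Q$ becomes a probability law with $X$-marginal $\pi$. Then $Q(Y=0\mid X)\ge1/2$. Put $q_0=Q(Y=0)$ and $Q_0=\pi\otimes q$. From now on $\cR$ and $\{0\}$ also count as classes. A test on a Poisson sample is \emph{class-invariant} if it is unchanged by increasing transformations of $X$ and by permutations of the labels within classes.

\begin{lemma}\label{lem:transfer}
If $n\ge2n_*(P)$, then with probability at least $1/2-o(1)$ over Step 1, some class-invariant test has advantage at least $1/2$ between Poisson samples with intensities $8nQ$ and $8nQ_0$.
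\end{lemma}

\begin{proof}
Apply the test defining $n_*(P)$ to $n_*(P)$ randomly chosen points of a sample, in random order, and accept if there are too few. This test $\psi$ has advantage at least $3/4$ between Poisson samples with intensities $nP$ and $nP_0$.

Form a sample with $Z_j$ points for each common label and $\Poi(np_j)$ points for each rare label. Draw the $X$ values from $P(\cdot\mid Y=j)$ under the alternative and from $\pi$ under the null. Let $\Delta\le1$ be the advantage of $\psi$ for this sample, given Step 1. Lemma~\ref{lem:step1} gives $E\Delta\ge3/4-o(1)$, so $P(\Delta\ge1/2)\ge1/2-o(1)$.

For $u\le1/2$ we have $1-e^{-2u}\ge u$. Hence $\Bin(T_j,1/(2v_j))$ is stochastically smaller than $\Poi(T_j/v_j)=\Poi(8nq_j)$. The sample above can therefore be obtained from a Poisson sample with intensity $8nQ$, or $8nQ_0$, by deleting points. Delete label $0$, keep all rare labels, and thin each common label by a rule that depends only on $(r_j,T_j)$ and its count. Composing this deletion with $\psi$ gives a class-invariant test with advantage $\Delta$.
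\end{proof}

For the analysis only, continue the nested samples of Step 2 with independent points up to $M_{\max}$, the first level that is at least $n^2\ell^3$. Let $M_*$ be the largest level not exceeding $\nu$. For a cell $c$ of mass $\pi_c>0$ and a family $\cA$, put
\[
\delta_a(c)=Q(Y\in a\mid X\in c)-q_a,\qquad \|\delta_\cA(c)\|^2=\sum_{a\in\cA}\delta_a(c)^2\le2,
\]
\[
\cE_\cA(M,\rho)=\sum_{c\in\cC_M:\,\pi_c\le\rho}\pi_c^2\,\|\delta_\cA(c)\|^2 .
\]
Cells of mass zero are ignored.

\begin{lemma}\label{lem:step2}
Outside a negligible event, the following hold for all levels, thresholds and families.
\begin{itemize}
\item[(i)] $\cC_M$ has at most $5M$ cells, and its gaps have mass at most $\ell^2/M$.
\item[(ii)] For $M\le\nu$, $\cC_{M,\rho}$ contains every cell of mass at most $\rho$ and no cell of mass above $4\rho$.
\item[(iii)] For $M>\nu$ and $\rho_*=2\ell^2/\nu$, we have $\cE_\cA(M,\rho_*)\lesssim(M/\nu)^2\{\cE_\cA(M_*,\rho_*)+\nu^{-2}\}$.
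\end{itemize}
\end{lemma}

\begin{proof}
The cell count and (ii) follow from Chernoff's bound. Represent the sample at level $M$ as the image, under the quantile function of $\pi$, of a Poisson process of rate $M$ on $(0,1)$. A gap of mass above $\ell^2/M$ forces an interval of a grid of mesh $\ell^2/(2M)$ to be empty, which is negligible.

For (iii), condition on Step 1 and on the sample at level $M$. Its points belong to the sample at level $M_*$ independently, each with probability $\vartheta=M_*/M$. A cell of $\cC_M$ is also a cell of $\cC_{M_*}$ if its finite endpoints are retained, which has probability at least $\vartheta^2$. These events are independent within each of three collections: the singletons, the odd-numbered gaps and the even-numbered gaps. Each term of $\cE_\cA(M,\rho_*)$ is at most $b=2\rho_*^2$.

A sum $Z$ of independent variables in $[0,b]$ satisfies $P(Z\le EZ/2)\le e^{-EZ/(8b)}$. So $EZ\le2Z+8b\ell^2$ outside a negligible event. Applying this to the retained terms in each collection gives
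\[
\vartheta^2\cE_\cA(M,\rho_*)\le2\cE_\cA(M_*,\rho_*)+24b\ell^2.\qedhere
\]
\end{proof}

\subsection{What a class-invariant test can see}\label{app:see}

We first treat a fixed design. Let $\gamma_1,\dots,\gamma_m$ be laws on the labels, absolutely continuous with respect to $q$. For a label or class $a$, put
\[
H_a^2=\sum_{i=1}^m\bigl(\sqrt{\gamma_i(a)}-\sqrt{q_a}\bigr)^2 .
\]

\begin{lemma}\label{lem:labels}
Suppose that each class other than $\cR$ consists of $2^t$ labels with equal $q_j$, for some $t\le J$, where $J\ge1$. Put $\mu_j=mq_j$ and
\[
\eta=\sum_{\text{classes }b}H_b^2+J^2\sum_{j\ne0}H_j^4+\sum_{j\in\cR}(\mu_jH_j^2+\mu_j^3).
\]
A test on $(Y_1,\dots,Y_m)$ that is invariant under permutations of labels within classes has advantage at most $C_2\sqrt\eta$ between $\bigotimes_i\gamma_i$ and $q^{\otimes m}$, where $C_2$ is absolute.
\end{lemma}

\begin{proof}
We may assume $\eta\le1$. We change the array $(\gamma_i)$ in three stages.

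\medskip\noindent\textbf{(a) Common labels.}
Identify a class of size $2^t$ with $\{0,1\}^t$. At step $u=1,\dots,J$, in each class with $t\ge u$, match the labels that differ only in coordinate $u$. For each matched pair $j,j'$, replace $\gamma_i(j)$ and $\gamma_i(j')$ by their average. Since $H_j^2$ is a nonnegative convex function of $(\gamma_i(j))_i$, so is $H_j^4$. As $q_j=q_{j'}$, no step increases $\sum_jH_j^4$.

Consider one step. The sequence obtained by merging each matched pair has the same law before and after it, so condition on that sequence. Let $\cS$ be the set of indices whose label is $j$ or $j'$. The choices between the two labels are independent signs $\sigma_i$, $i\in\cS$. Their means are zero after the step, and before it they are
\[
\beta_i=\frac{\gamma_i(j)-\gamma_i(j')}{\gamma_i(j)+\gamma_i(j')}.
\]
By invariance we may exchange $j$ and $j'$ with probability $1/2$, independently over pairs. The signs then have density $\sum_{A\subset\cS,\,|A|\text{ even}}\prod_{i\in A}\beta_i\sigma_i$ with respect to fair signs. The second moment of this density is
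\[
\sum_{|A|\text{ even}}\prod_{i\in A}\beta_i^2\le\prod_{i<i'\in\cS}(1+\beta_i^2\beta_{i'}^2),
\]
because every even set has a perfect matching. By Jensen's inequality, the conditional Kullback--Leibler divergence is at most $\sum_{i<i'\in\cS}\beta_i^2\beta_{i'}^2$. Indices enter $\cS$ independently, so its expectation is at most
\[
\frac12\Bigl\{\sum_i\frac{(\gamma_i(j)-\gamma_i(j'))^2}{\gamma_i(j)+\gamma_i(j')}\Bigr\}^2
\le\frac12(4H_j^2+4H_{j'}^2)^2\le16(H_j^4+H_{j'}^4).
\]
Sum over the pairs and apply Pinsker's inequality. The $J$ steps together change the rejection probability by at most $J(8\sum_{j\ne0}H_j^4)^{1/2}\le\sqrt{8\eta}$. Afterwards every $\gamma_i$ is constant on each class other than $\cR$.

\medskip\noindent\textbf{(b) Rare labels.}
Assume $q_\cR>0$; sums over $j$ now run over $\cR$. Put $\hat q_j=q_j/q_\cR$ and replace $\gamma_i(j)$ by $\bar\gamma_i(j)=\gamma_i(\cR)\hat q_j$. Bars denote quantities for the new array. Since $\bar H_j^2=\hat q_jH_\cR^2$ and $\mu_j\le1$, the sums $\sum_j\bar H_j^4$ and $\sum_j\mu_j\bar H_j^2$ are at most $\eta$. The totals $\Lambda_j=\sum_i\gamma_i(j)$ satisfy $\Lambda_j\le2\mu_j+2H_j^2$, and likewise with bars. Hence
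\begin{equation}\label{eq:cubes}
\sum_j(\Lambda_j^3+\bar\Lambda_j^3)=O(\eta).
\end{equation}

Condition on the set $\cS$ of indices with rare labels, and on all the other labels. These have the same law under both arrays. The test then depends only on the indicators $I_\alpha=\mathbf 1\{Y_i=Y_{i'}\}$ for pairs $\alpha=\{i,i'\}\subset\cS$. Let $e_\alpha$ and $\bar e_\alpha$ be their conditional means, and put $u_j=(\sqrt{\gamma_i(j)})_{i\le m}$. Averaging over $\cS$ and using the reverse triangle inequality in $\ell_2$ gives
\begin{align}
E\sum_\alpha(\sqrt{e_\alpha}-\sqrt{\bar e_\alpha})^2
&\le\sum_j\|u_j\otimes u_j-\bar u_j\otimes\bar u_j\|_2^2\notag\\
&\le\sum_j(H_j+\bar H_j)^2(2\sqrt{\mu_j}+H_j+\bar H_j)^2=O(\eta).\label{eq:edges}
\end{align}

We use Theorem~2 of \citet{AGG1989} in the following form. Suppose each of finitely many indicators $I_\alpha$ is independent of the collection of those outside a set $\Gamma_\alpha\ni\alpha$. Then their joint law is within total variation $4(b_1+b_2)$ of that of independent Poisson variables with the same means, where
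\[
b_1=\sum_\alpha\sum_{\alpha'\in\Gamma_\alpha}e_\alpha e_{\alpha'},\qquad
b_2=\sum_\alpha\sum_{\alpha'\in\Gamma_\alpha\setminus\{\alpha\}}E(I_\alpha I_{\alpha'}).
\]
Apply this conditionally, with $\Gamma_\alpha$ the pairs that meet $\alpha$, and average over $\cS$. The term $b_2$ counts ordered triples with equal labels, so $Eb_2\le\sum_j\Lambda_j^3$. By Jensen's inequality, the terms of $b_1$ with $\alpha'\ne\alpha$ have total expectation at most
\[
\sum_i\gamma_i(\cR)\Bigl\{\sum_j\frac{\gamma_i(j)}{\gamma_i(\cR)}\Lambda_j\Bigr\}^2\le\sum_j\Lambda_j^3 .
\]
The same bounds hold with bars. For the terms with $\alpha'=\alpha$, \eqref{eq:cubes} gives
\[
E\sum_\alpha\bar e_\alpha^2\le\Bigl(\sum_j\hat q_j\bar\Lambda_j\Bigr)^2=O(\eta^{2/3}).
\]
Also $e_\alpha^2\le16\bar e_\alpha^2+4(\sqrt{e_\alpha}-\sqrt{\bar e_\alpha})^2$, as is seen by considering whether $e_\alpha\le4\bar e_\alpha$. So both Poisson approximations have expected error $O(\sqrt\eta)$. The two Poisson laws are within total variation $\{\sum_\alpha(\sqrt{e_\alpha}-\sqrt{\bar e_\alpha})^2\}^{1/2}$, by the Hellinger bound. By \eqref{eq:edges}, this stage changes the rejection probability by $O(\sqrt\eta)$.

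\medskip\noindent\textbf{(c) Classes.}
The class probabilities have not changed, and the law of each label given its class is now the same as under $q$. By subadditivity of the squared Hellinger distance, the resulting product law is within total variation $(\sum_bH_b^2)^{1/2}\le\sqrt\eta$ of $q^{\otimes m}$.
\end{proof}

We now reduce a Poisson sample with intensity $8nQ$ or $8nQ_0$ to a fixed design. Fix outcomes of Steps 1 and 2 for which Lemma~\ref{lem:step1}(i)--(ii) and Lemma~\ref{lem:step2} hold.

A \emph{node} is a cell of $\cC_n$, or a cell of $\cC_M$, $n<M\le M_{\max}$, that lies in a gap $c^+$ of $\cC_{M/2}$. Equal sets at different levels are different nodes. Give the nodes the weights
\[
w_c=8n\pi_c\quad(M=n),\qquad w_c=(8n)^2\pi_{c^+}\pi_c\quad(M>n).
\]
By Lemma~\ref{lem:step2}(i),
\begin{equation}\label{eq:w}
w_c\le128\,\ell^2n^2\pi_c/M .
\end{equation}

Start from $\cC_n$. Replace every gap that contains at least two sample points by its cells at the next level, and continue up to level $M_{\max}$. The resulting partition, together with its counts, is the \emph{design}. List its occupied nodes, with multiplicity, as $c_1,\dots,c_m$. Call the design \emph{regular} if $m\le16n$, none of its gaps contains two points, and every $c_i$ has mass above $\rho_{\min}=n^{-2}\ell^{-4}$.

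\begin{lemma}\label{lem:design}
The design has the same law under $Q$ and $Q_0$, and the following hold.
\begin{itemize}
\item[(i)] Given the design, the labels are independent. They have laws $\gamma_i=Q(Y\in\cdot\mid X\in c_i)$ under $Q$, and law $q$ under $Q_0$. Given a regular design, a class-invariant test is a function of these labels.
\item[(ii)] For a function $h\ge0$ on nodes, $Z=\sum_ih(c_i)$ satisfies
\[
EZ\le\sum_cw_ch(c),\qquad EZ^2\lesssim\Bigl\{\sum_cw_ch(c)\Bigr\}^2+\sum_cw_ch(c)^2 .
\]
\item[(iii)] The design is regular with probability $1-O(1/\ell)$.
\end{itemize}
\end{lemma}

\begin{proof}
The design depends only on the $X$ values. The event that it takes a given value is the event that the cells of a fixed partition have given counts. Conditionally on that event, the points are independent draws within their cells. In a regular design, a cell with several points is a singleton, so the design determines the order of the $X$ values and their ties. This proves (i).

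For (ii), we have $Z\le\sum_MZ_M$, where $Z_M$ is defined as follows. The variable $Z_n$ sums $h$ over the level-$n$ cells of all sample points. For $M>n$, $Z_M$ sums $h$ over the level-$M$ cells of the points that share a gap of $\cC_{M/2}$ with another point. The mean and variance of $Z_n$ are $\sum w_ch(c)$ and $\sum w_ch(c)^2$, with sums over level $n$.

For $M>n$, the contributions $Z_g$ of the gaps $g$ of $\cC_{M/2}$ are independent. Let $n_g\sim\Poi(8n\pi_g)$ be the count in $g$. By Cauchy--Schwarz, $Z_g^2$ is at most $n_g\mathbf 1\{n_g\ge2\}$ times the sum of $h^2$ over the points in $g$. The Mecke formula for Poisson processes now gives, with sums over level-$M$ nodes in $g$,
\begin{align*}
EZ_g&=P(n_g\ge1)\sum_c8n\pi_ch(c)\le\sum_cw_ch(c),\\
EZ_g^2&\le E\bigl[(1+n_g)\mathbf 1\{n_g\ge1\}\bigr]\sum_c8n\pi_ch(c)^2\le2\sum_cw_ch(c)^2 .
\end{align*}
Since there are $O(\ell)$ levels, (ii) follows.

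By \eqref{eq:w} and Lemma~\ref{lem:step2}(i), the nodes of mass at most $\rho_{\min}$ have total weight $O(\ell^3n^2\rho_{\min})=O(1/\ell)$. By (ii), this bounds the probability that some $c_i$ is one of them. Some gap at level $M_{\max}$ contains two points with probability at most $(8n)^2\ell^2/M_{\max}=O(1/\ell)$. Finally, $m>16n$ is negligible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Call the outcome of Steps 1 and 2 \emph{quiet} if the mean vectors of every triple in Step 3 satisfy $\|x-y\|_2^2<C_1(1+\|y\|_2)$.

\begin{lemma}\label{lem:quiet}
There is an absolute constant $C_3$ with the following property. Suppose that $L:=\nu/R(n,k)\ge\ell^{C_3}$, that Lemma~\ref{lem:step1}(i)--(ii) and Lemma~\ref{lem:step2} hold, and that the outcome is quiet. Then every class-invariant test has advantage $o(1)$ between Poisson samples with intensities $8nQ$ and $8nQ_0$.
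\end{lemma}

\begin{proof}
Put $\epsilon=n^{3/2}/\nu$, so that
\begin{equation}\label{eq:eps}
\epsilon^2\sqrt{n\kappa}=L^{-2}.
\end{equation}
Let $\rho$ range over the $O(\ell)$ powers of two in $(\rho_{\min},1]$, and let $\sum^\rho$ denote summation over nodes with $\rho/2<\pi_c\le\rho$. Fix a family $\cA$ and put $B=\sum_{a\in\cA}q_a^2$. Define
\[
h_a(c)=\bigl(\sqrt{q_a+\delta_a(c)}-\sqrt{q_a}\bigr)^2\le\min\{|\delta_a(c)|,\ \delta_a(c)^2/q_a\},
\]
\[
\cH_a(\rho)={\textstyle\sum^\rho}w_ch_a(c),\qquad D(\rho)={\textstyle\sum^\rho}w_c\|\delta_\cA(c)\|^2 .
\]

\noindent\textbf{(a) Bounds for one family.}
For $M\le\nu$ and any $\rho'\in(0,1]$, apply quietness at the smallest threshold that is at least $\rho'$. With Lemma~\ref{lem:step2}(i)--(ii), this gives
\begin{equation}\label{eq:quiet}
\cE_\cA(M,\rho')\lesssim\nu^{-2}\{1+(1+\nu\rho')\sqrt{BM}\}.
\end{equation}
By \eqref{eq:w}, level $M$ contributes to $D(\rho)$ an amount $\lesssim n^2\cE_\cA(M,\rho)/(M\rho)$. For $M\le\nu$ use \eqref{eq:quiet}; the resulting bound is largest at $M=n$. Nodes at a level $M>\nu$ lie in gaps of $\cC_{M_*}$, so their mass is at most $\rho_*$. By Lemma~\ref{lem:step2}(iii), \eqref{eq:quiet} and $M\lesssim n^2$, such a level contributes
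\[
\lesssim\frac{n^2M}{\rho\nu^4}(1+\sqrt{B\nu})\lesssim\frac n{\rho\nu^2}\cdot\frac{n^{5/2}}{\nu^{3/2}}(1+\sqrt{Bn}).
\]
Since $\nu\ge n^{5/3}$, we conclude that
\begin{equation}\label{eq:D}
D(\rho)\lesssim\frac n{\rho\nu^2}\{1+(1+\nu\rho)\sqrt{Bn}\}.
\end{equation}

By \eqref{eq:w} and Lemma~\ref{lem:step2}(i), $\sum^\rho w_c\lesssim\min(n,n^2\rho)$. Also $\min(n,n^2\rho)\ge\ell^{-4}$. Cauchy--Schwarz, $h_a\le|\delta_a|$ and \eqref{eq:D} therefore give
\begin{equation}\label{eq:square}
\sum_{a\in\cA}\cH_a(\rho)^2+D(\rho)\lesssim\epsilon^2\bigl\{1+\bigl(1+\nu\min(\rho,1/n)\bigr)\sqrt{Bn}\bigr\}\lesssim\epsilon^2+\epsilon n\sqrt B .
\end{equation}

Suppose next that $\cA$ is not (F3) and has $K$ members. Their probabilities agree within a factor of two, so $\sqrt B\le2\sqrt K\min_aq_a\le2/\sqrt K$. We claim that
\begin{equation}\label{eq:linear}
\sum_{a\in\cA}\cH_a(\rho)\lesssim\epsilon\sqrt K\Bigl(1+\frac1{\nu\rho}\Bigr).
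\end{equation}
If $(1+\nu\rho)\sqrt{Bn}\le1$, this follows from Cauchy--Schwarz and the first bound in \eqref{eq:square}. Otherwise the left side is at most $D(\rho)/\min_aq_a$, and it follows from \eqref{eq:D}. Finally, since $\rho>\rho_{\min}$ and $\nu\le n^2$,
\begin{equation}\label{eq:factor}
1+\frac1{\nu\rho}\lesssim\frac{n^2}\nu=\epsilon\sqrt n .
\end{equation}

We now bound the quantity $\eta$ of Lemma~\ref{lem:labels}, with $J=\lceil\log_2\nu\rceil$. Write $E'$ for expectation restricted to regular designs. Note that $H_a^2=\sum_ih_a(c_i)$. When applying Lemma~\ref{lem:design}(ii), we set $h_a=0$ on nodes of mass at most $\rho_{\min}$.

\medskip\noindent\textbf{(b) Classes.}
Label $0$ has probability at least $1/2$ under $q$ and in every cell. Hence
\[
h_0(c)\le\delta_0(c)^2/2\le h_{\mathbb N}(c)\le\sum_{b\ne\{0\}}h_b(c).
\]
The other classes are covered by (F5) and $O(\ell)$ families (F4), each with $\lesssim\kappa$ members. Lemma~\ref{lem:design}(ii), \eqref{eq:linear}, \eqref{eq:factor} and \eqref{eq:eps} give
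\[
E'\sum_bH_b^2\lesssim\epsilon^2\sqrt{n\kappa}=L^{-2}.
\]

\noindent\textbf{(c) Common labels.}
For a family (F2) or (F3), Lemma~\ref{lem:design}(ii) and $h_j^2\le\delta_j^2$ give
\begin{equation}\label{eq:fourth}
E'\sum_jH_j^4\lesssim\sum_\rho\Bigl\{\sum_j\cH_j(\rho)^2+D(\rho)\Bigr\}.
\end{equation}
Take a family (F2) with $K\le k$ labels. By \eqref{eq:D} and \eqref{eq:factor}, $D(\rho)\lesssim\epsilon^2\sqrt n\le L^{-2}$. If $\rho\le1/\nu$, the first bound in \eqref{eq:square} gives the same estimate for $\sum_j\cH_j(\rho)^2$.

Let $\rho>1/\nu$. Then \eqref{eq:linear} gives $\max_j\cH_j(\rho)\lesssim\epsilon$, by the families (F1), and $\sum_j\cH_j(\rho)\lesssim\epsilon\sqrt K$. Combining their product with \eqref{eq:square}, we obtain
\[
\sum_j\cH_j(\rho)^2\lesssim\epsilon^2+\min\Bigl(\epsilon^2\sqrt K,\frac{\epsilon n}{\sqrt K}\Bigr)
\le\epsilon^2+\min\bigl(\epsilon^2\sqrt k,\ \epsilon^{3/2}\sqrt n\bigr).
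\]
If $k\le n^{1/3}$, the first entry of the last minimum is at most $L^{-2}$. Otherwise $\epsilon=n^{-1/3}/L$, and the second entry equals $L^{-3/2}$. Summing over the $O(\ell)$ families (F2) shows that the common labels contribute $\lesssim L^{-3/2}$ to $E'\eta$.

\medskip\noindent\textbf{(d) Rare labels.}
For (F3), Lemma~\ref{lem:step1}(i) gives $B\lesssim\min(1/\nu,k/\nu^2)$. Put $\beta=n\sqrt B$. If $k>n^{1/3}$, then $\nu\ge n^{11/6}$, so $\beta\lesssim n^{1/12}$ and $\epsilon\le n^{-1/3}$. If $k\le n^{1/3}$, then $\beta\lesssim1$ and $\epsilon\le n^{-1/4}$. In both cases \eqref{eq:fourth} and \eqref{eq:square} give
\[
E'\sum_{j\in\cR}H_j^4\lesssim\epsilon^2+\epsilon\beta\lesssim n^{-1/4}.
\]
In a regular design $\mu_j\le16nq_j$. So $\sum_{j\in\cR}\mu_j^3\lesssim n^3/\nu^2\le n^{-1/2}$ and, by Cauchy--Schwarz,
\[
E'\sum_{j\in\cR}\mu_jH_j^2\lesssim\beta(\epsilon^2+\epsilon\beta)^{1/2}\lesssim n^{-1/24}.
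\]

Altogether $E'\eta\lesssim L^{-3/2}+n^{-1/24}$. Since $n\ge\sqrt\nu$, this is $o(1)$ once $C_3$ is large. By Lemmas~\ref{lem:labels} and~\ref{lem:design}, the advantage is at most $O(1/\ell)+C_2\sqrt{E'\eta}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Under independence, the two samples in Step 3 have equal intensities, whatever the outcome of Steps 1 and 2. By Lemma~\ref{lem:count} and Hoeffding's inequality, each triple rejects with conditional probability at most $e^{-c\ell^2}$. A round whose first batch has at most $N$ observations has $O(N\ell^2)$ triples, and there are $O(\ell^2)$ rounds. Hence $\phi_N$ has level $1/N$ once $N$ exceeds an absolute constant. Below that constant it never rejects.

Now assume $N\ge CR(n_*(P),k)\ell^C$, and let $n$ be the smallest power of two that is at least $\max\{2n_*(P),\sqrt\nu\}$. Then
\[
R(n,k)\le\max\{13R(n_*(P),k),\ 4\nu^{11/12}\}.
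\]
For a large enough absolute $C$, it follows that $N$ is as large as required above and that $\nu/R(n,k)\ge\ell^{C_3}$. In particular $n\le\nu^{4/7}$, so $n$ is admissible.

Lemmas~\ref{lem:transfer} and~\ref{lem:quiet} show that, with probability at least $1/2-o(1)$, a round with this parameter is not quiet. In that case Lemma~\ref{lem:count} and Hoeffding's inequality show that it rejects, outside a negligible event. So each such round rejects with probability at least $1/3$. All $\lceil5\ell\rceil$ of them fail with probability at most $(2/3)^{5\ell}\le N^{-2}$. By Lemma~\ref{lem:step1}(iii), outside a negligible event all rounds together read $O(\ell^4\nu)=o(N)$ observations. Thus $E_P\phi_N\ge1-1/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this proof $\ell=\log n$. A test may ignore observations, so it suffices to treat one value of $N$ that is at least the stated bound.

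\medskip\noindent\textbf{The labels.}
Let $G$ be the largest even integer not exceeding $\min\{k,(n/\ell^2)^{1/3}\}$, and let $p_j$ be proportional to $G+j$ for $j=1,\dots,G$. Then $p_j\le2/G$ and $p_{j+1}-p_j\ge1/(2G^2)$. By Bernstein's inequality, the frequencies in $\lfloor n/4\rfloor$ observations put these labels in the correct order with probability $1-o(1)$. This remains true if each $p_j$ is perturbed by $O(1/n)$.

For $\sigma\in\{-1,1\}^{G/2}$, define $f^\sigma(2t-1)=\sigma_t$ and $f^\sigma(2t)=-\sigma_tp_{2t-1}/p_{2t}$. Then
\[
|f^\sigma|\le1,\qquad\sum_jp_jf^\sigma(j)=0,\qquad\sum_jp_j\max\{f^\sigma(j),0\}=\sum_tp_{2t-1}\ge\tfrac13 .
\]
The inner product $\langle f^\sigma,f^{\sigma'}\rangle$ in $L^2(p)$ has the form $\sum_tc_t\sigma_t\sigma_t'$ with $0\le c_t\le4/G$. So for independent uniform $\sigma,\sigma'$ and real $z$,
\begin{equation}\label{eq:mgf}
E\exp\bigl(z\langle f^\sigma,f^{\sigma'}\rangle\bigr)\le\exp(4z^2/G).
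\end{equation}

\noindent\textbf{The tailored test.}
Split $n$ observations into four parts of size $\lfloor n/4\rfloor$. Use the first to name the $G$ most frequent labels $1,\dots,G$ in increasing order of frequency, with ties broken at random. Use it also to construct a set $F\subset\mathbb R\times\mathbb N$, specified below in terms of these names and the order of the $X$ values. Take $F=\emptyset$ if the construction fails. Let $U$ count the observations of the second part that lie in $F$. Let $V$ count the pairs in $F$ formed by matching the $X$ values of the third part with the labels of the fourth. Reject if $U-V>5\sqrt{U+V}$.

Under independence, $U-V$ is conditionally a sum of at most $U+V$ fair signs, so the level is at most $1/25$. Run the procedure on both $X$ and $-X$, and reject if either run does. The result is an invariant test of level $2/25$. By the Chebyshev and Markov inequalities, its power given the first part is at least $0.95$ if
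\begin{equation}\label{eq:snr}
\sqrt n\,\{P(F)-P_0(F)\}\ge C_4\{P(F)+P_0(F)\}^{1/2}>0,
\end{equation}
where $C_4$ is absolute. Below, $C_5$ is a large absolute constant, and $c>0$ is then chosen small.

\medskip\noindent\textbf{Proof of (a).}
Put $m=\lfloor n/\ell^2\rfloor$ and $N=\lfloor c\,nm^{3/4}G^{1/4}\rfloor$. This exceeds $R(n,k)/\ell^2$ for large $n$. Define a random measure $\mu$ as follows. For $a=1,\dots,m$, the point $x=2a$ has mass $1/m$ and label law $p$. Independently for each $a$, the point $x=2a-1$ is, with equal probabilities,
\begin{itemize}
\item a \emph{decoy}, with mass $1/(2N)$ and label law $p$; or
\item a \emph{signal}, with mass $C_5/(nm)$ and label law $p(1+f^{\sigma_a})$, where $\sigma_a$ is uniform.
\end{itemize}
The total mass lies between $1$ and $1+o(1)$. Let $P$ be $\mu$ normalized. Define $\mu_0$ in the same way with $f^{\sigma_a}$ replaced by $0$. Its normalization is a law with $X\perp Y$.

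With probability $1-o(1)$ there are at least $m/4$ signals. We claim that then $n_*(P)\le n$. The signals have total probability $\omega\in[C_5/(5n),C_5/n]$, and the law of $Y$ is within total variation $\omega$ of $p$. Call a value of $X$ \emph{frequent} if it occurs at least $\ell^2/16$ times in the first part. With probability $1-o(1)$, the frequent values are exactly $2,4,\dots,2m$ and the labels are named correctly.

Let $F$ consist of the pairs $(x,j)$ such that, for some signal index $a$, we have $f^{\sigma_a}(j)>0$ and $x$ lies strictly between the $(a-1)$th and $a$th frequent values. The $0$th frequent value is $-\infty$. On the event just described,
\[
P(F)-P_0(F)\ge\omega(1/3-\omega),\qquad P(F)+P_0(F)\le2\omega .
\]
So \eqref{eq:snr} holds for large $C_5$, which proves the claim.

Next compare the mixtures of Poisson samples with intensities $2N\mu$ and $2N\mu_0$. Both are products over the atoms of $X$, and they agree at the even atoms. Let $\Pi(x)$ be the law of independent Poisson counts with mean vector $x$. Put $\beta=2NC_5/(nm)\le2cC_5(G/m)^{1/4}\le1$. At an odd atom the two laws are
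\[
\tfrac12\Pi(p)+\tfrac12E_\sigma\Pi\bigl(\beta p(1+f^\sigma)\bigr)\qquad\text{and}\qquad\tfrac12\Pi(p)+\tfrac12\Pi(\beta p).
\]
The second is at least $\Pi(p)/2$, and
\[
\sum\frac{\Pi(x)\Pi(y)}{\Pi(p)}=\exp\sum_j\frac{(x_j-p_j)(y_j-p_j)}{p_j},
\]
where the left side is summed over count vectors. By \eqref{eq:mgf}, the $\chi^2$ divergence at one atom is at most
\[
\tfrac12e^{(1-\beta)^2}\bigl\{E\exp\bigl(\beta^2\langle f^\sigma,f^{\sigma'}\rangle\bigr)-1\bigr\}=O(\beta^4/G).
\]
Since $m\beta^4/G\le(2cC_5)^4$, the two mixtures are within total variation $1/10$ for small $c$.

These Poisson samples have at least $N$ points with probability $1-o(1)$, and $N$ points chosen at random are i.i.d.\ from the normalized measure. Hence the average of $E_P\phi$ is at most $1/5+o(1)$. Some $P$ with at least $m/4$ signals therefore has $E_P\phi\le1/4$.

\medskip\noindent\textbf{Proof of (b).}
Put $m=\lfloor\sqrt n/\ell\rfloor$, $\theta=C_5/\sqrt n$ and $N=\lfloor c\,n\sqrt{mG}\rfloor$. This exceeds the stated bound for large $n$. Let $X$ be uniform, and divide $(0,1)$ into $2m$ equal intervals. On intervals $2a-1$ and $2a$, let the label laws be $p(1+\theta f^{\sigma_a})$ and $p(1-\theta f^{\sigma_a})$, with independent uniform $\sigma_a$. The law of $Y$ is exactly $p$.

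Estimate the intervals by the empirical quantiles of the first part. Let $F$ contain, on each estimated interval, the labels whose probability is raised on the corresponding true interval. The quantile errors are uniformly $O_p(n^{-1/2})$, so the misassigned values of $x$ have measure $O_p(m/\sqrt n)=o_p(1)$. Thus $P(F)-P_0(F)\ge\theta\{1/3-o_p(1)\}$, and \eqref{eq:snr} gives $n_*(P)\le n$ for every choice of signs.

By \eqref{eq:mgf}, the $\chi^2$ divergence of the mixture of $P^{\otimes N}$ from $P_0^{\otimes N}$ satisfies
\[
1+\chi^2=E\Bigl(1+\frac{\theta^2}m\sum_{a=1}^m\langle f^{\sigma_a},f^{\sigma_a'}\rangle\Bigr)^N
\le\exp\Bigl(\frac{4N^2\theta^4}{mG}\Bigr)\le\exp(4c^2C_5^4).
\]
For small $c$ the total variation is at most $1/10$, so some choice of signs has $E_P\phi\le1/5$. \qed

\end{document}
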